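# On the convergence of trust region methods whose radius may shrink to the length of the trial step

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell proved that a wide range of trust region methods achieves $\|\nabla F(x_k)\|\le\varepsilon$ in finitely many iterations, if $F$ is bounded below, $\nabla F$ is Lipschitz continuous on the initial level set, and the model matrices $B_k$ grow at most linearly. After a successful iteration, his new radius has to be at least the length of the Cauchy step. Following a suggestion of Yuan, he asked whether the length of the trial step may be used instead when it is shorter. We show that it may not. For two or more variables, for steps that achieve the full Cauchy decrease, and for any bounds $\|B_k\|\le M_k$ with $M_k\ge1$, this rule guarantees termination if and only if $\sum_k(M_1^2+\cdots+M_k^2)^{-1/2}$ diverges. The critical power of $k$ is therefore $1/2$. Linear growth becomes permissible again if the length of the trial step is multiplied by $1+(\log(k+1))^{-2}$, and the exponent 2 cannot be increased. These results come from a termination theorem that contains Powell's, and from its converse. The theorem needs only uniform continuity of $\nabla F$ on the level set, and it covers fractions of the Cauchy decrease too. For Lipschitz gradients and two or more variables, we obtain matching upper and lower bounds on the worst-case number of iterations. Under Yuan's rule that number is of order $\varepsilon^{-4}$ even when the matrices are bounded.

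## 1. Introduction

We study the unconstrained minimization of a differentiable function $F(x)$, $x\in\mathcal R^n$, by trust region methods. Iteration $k$ has a point $x_k$, the gradient $g_k=\nabla F(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$. The calculation ends if

$$\|g_k\|\le\varepsilon,\tag{1.1}$$

where $\varepsilon$ is a given positive number. Otherwise a trial step $s_k$ with $\|s_k\|\le\Delta_k$ is chosen so that the predicted reduction

$$P_k(s)=-s^Tg_k-\tfrac12 s^TB_ks\tag{1.2}$$

is sufficiently large at $s=s_k$. The standard of comparison is the Cauchy step $\hat s_k$, which maximizes $P_k$ over the multiples of $g_k$ of length at most $\Delta_k$. The iteration is *successful* if

$$\rho_k=\frac{F(x_k)-F(x_k+s_k)}{P_k(s_k)}\ \ge\ \rho_*,\tag{1.3}$$

where $\rho_*\in(0,1)$ is fixed, and otherwise it is a *failure*. Norms are Euclidean unless stated otherwise.

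Powell (2010) proves that (1.1) is achieved under very mild conditions on $s_k$, $x_{k+1}$ and $\Delta_{k+1}$, if $\|B_k\|\le\lambda+\mu k$. He assumes that $F$ is bounded below and that $\nabla F$ is Lipschitz continuous on $\mathcal L=\{x:F(x)\le F(x_1)\}$. His lower bounds on $\Delta_{k+1}$ are expressed in terms of $\|\hat s_k\|$, although the step that has actually been tested is $s_k$. He reports a suggestion of Ya-xiang Yuan to use $\|s_k\|$ instead, and he leaves open whether the theorem holds when $\|\hat s_k\|$ is replaced by $\min[\|\hat s_k\|,\|s_k\|]$. We call this weaker condition *Yuan's rule*. The difficulty is that it lets the radius decrease on every iteration, even if all iterations are successful.

We settle the question, and we strengthen Powell's theorem in the direction that it proposes. When $P_k(s_k)\ge P_k(\hat s_k)$, as in his theorem, we allow any

$$\Delta_{k+1}\ \ge\ \min[\,\|\hat s_k\|,\ \sigma_k\|s_k\|\,]\tag{1.4}$$

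after a success, where $1\le\sigma_k\le\infty$. The choice $\sigma_k=\infty$ is Powell's condition and $\sigma_k=1$ is Yuan's rule. We prove that termination is guaranteed if an explicit series diverges, the series being formed from the numbers $\sigma_k$ and from bounds $M_k\ge\max[1,\|B_k\|]$. For $n\ge2$ we prove the converse too. The criterion applies whenever $M_k$ is nondecreasing and $\sigma_k$ is nonincreasing, and it applies to arbitrary $M_k$ under Yuan's rule. Its main consequences, for $n\ge2$, are as follows.

1. Powell's theorem remains true, with linear growth of $\|B_k\|$, for $\sigma_k=1+(\log(k+1))^{-2}$. It is false if the exponent 2 is increased, so in particular it is false for Yuan's rule.
2. Yuan's rule guarantees termination if and only if $\sum_k(M_1^2+\cdots+M_k^2)^{-1/2}=\infty$. This condition is satisfied by the symmetric Broyden formula, which is Powell's main example, under the same Lipschitz assumption that he makes for it.
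3. For Lipschitz gradients, the worst-case number of iterations is the index at which the partial sums of the series reach order $\varepsilon^{-2}$. Under Yuan's rule with $M_k=k^q$, $0\le q<\frac12$, it is of exact order $\varepsilon^{-4/(1-2q)}$.

The negative statements concern the whole range of methods, so they make use of unfavourable choices of $B_k$ and $s_k$.

Linear growth was first treated by Powell (1984). Yuan (1985), Toint (1988) and Grapiglia, Yuan and Yuan (2015) work with the condition $\sum 1/M_k=\infty$, for nondecreasing $M_k$ and radii that expand by bounded factors, and Toint gives an example of failure when the sum is finite. Leconte and Orban (2023) and Diouane, Habiboullah and Orban (2024) obtain sharp bounds of order $\varepsilon^{-2/(1-q)}$ for growth with a power $q<1$, and the second paper gives an exponential bound for $q=1$. The closest recent work that we know is that of Rieussec and Bastin (2026). It treats many radius updates, including some that are driven by the step, through three structural conditions, one of which is a bound $\Delta_k\ge c\min_{i\le k}\|g_i\|/M_k$. A lower bound of this kind is central to all these analyses. It is false under Yuan's rule, and we are not aware of an earlier answer to Powell's question.

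The range of methods is specified in Section 2. The termination theorem is proved in Section 3 and its converse in Section 4. Iteration counts and the symmetric Broyden formula are considered in Section 5.

## 2. The enlarged range of trust region methods

The fixed parameters are $\rho_*\in(0,1)$, $\theta\in(0,1]$, $0<\alpha\le\beta<1$, $\gamma>1$ and $\Delta_*>0$. Two sequences $M_k\ge1$ and $\sigma_k\in[1,\infty]$ are also given, with the convention $1/\infty=0$. The matrix and the trial step may be chosen in any way that satisfies

$$\|B_k\|\le M_k,\qquad \|s_k\|\le\Delta_k,\qquad P_k(s_k)\ge\theta P_k(\hat s_k).\tag{2.1}$$

As in Powell (2010), the next point may be any vector such that

$$F(x_{k+1})\le F(x_k)\ \text{ if }\rho_k<\rho_*,\qquad F(x_{k+1})\le F(x_k+s_k)\ \text{ if }\rho_k\ge\rho_*.\tag{2.2}$$

The next radius may be any number such that

$$\begin{aligned}\alpha\min[\,\|\hat s_k\|,\|s_k\|\,]&\le\Delta_{k+1}\le\beta\Delta_k&&\text{if }\rho_k<\rho_*,\\ \min[\,\|\hat s_k\|,\ \sigma_k\|s_k\|/\theta\,]&\le\Delta_{k+1}\le\max[\Delta_*,\gamma\Delta_k]&&\text{if }\rho_k\ge\rho_*.\end{aligned}\tag{2.3}$$

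A *calculation* is any sequence of iterations that obeys (2.1)–(2.3). The values $\theta=1$ and $\sigma_k=\infty$ include all the methods of Powell's theorem. The values $\theta=\sigma_k=1$ give Yuan's rule, which is expression (4.8) of his paper.

The restriction $\sigma_k\ge1$ is natural. If $\sigma_k$ were a constant $\sigma<1$, then $B_k=0$ and $s_k=\theta\hat s_k$ would permit $\Delta_{k+1}=\sigma\Delta_k$ on every successful iteration, and the sum of the steplengths could be arbitrarily small.

We assume that $F$ is bounded below and that $\nabla F$ is uniformly continuous on $\mathcal L$, and we write $E=F(x_1)-\inf F$. We say that *termination is guaranteed* if every calculation achieves (1.1), for every such $F$ and for all $x_1$, $\Delta_1>0$ and $\varepsilon>0$. The *Lipschitz case* is the one in which $\|\nabla F(x)-\nabla F(y)\|\le\Lambda\|x-y\|$ for all $x,y\in\mathcal L$.

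It is convenient to normalize the model of iteration $k$ by writing

$$u=-g_k/\|g_k\|,\qquad H=B_k/\|g_k\|,\qquad \pi(s)=P_k(s)/\|g_k\|=u^Ts-\tfrac12s^THs.\tag{2.4}$$

Let $a=u^THu$. Then $\pi(tu)=t(1-\frac12at)$, so $\hat s_k=\Delta_ku$ if $a\Delta_k\le1$, and $\hat s_k=u/a$ otherwise. Hence we have the familiar properties

$$a\|\hat s_k\|\le1,\qquad \|\hat s_k\|\ge\min[\Delta_k,\|g_k\|/M_k],\qquad P_k(\hat s_k)\ge\tfrac12\|g_k\|\,\|\hat s_k\|.\tag{2.5}$$

We now introduce the series that decides termination. Let $p=2$ if $\theta=1$, and let $p=1$ if $\theta<1$. Define positive numbers $R_k$ by

$$R_0=1,\qquad R_k^p=M_k^p+(R_{k-1}/\sigma_k)^p,\qquad k=1,2,3,\ldots.\tag{2.6}$$

We will find that $1/R_k$ measures how small the radius can become. Let $\ell(t)=\log(e+t/\varepsilon)$. We assume from now on that one of the following cases holds.

**Case 1.** The sequence $M_k$ is nondecreasing and the sequence $\sigma_k$ is nonincreasing. Then we put $W_k=R_k+M_k\,\ell(M_k)$ and $T_k=M_k$.

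**Case 2.** Every $\sigma_k$ is one, and the sequence $M_k$ is arbitrary. Then we put $W_k=T_k=R_k=(1+M_1^p+\cdots+M_k^p)^{1/p}$.

If both cases hold, either definition may be used. In both cases $R_k$ is nondecreasing, by induction from $R_1\ge R_0$. Hence $W_k$ and $T_k$ are nondecreasing too, and $M_k\le T_k\le R_k\le W_k$. Our criterion is

$$\sum_{k=1}^\infty 1/W_k=\infty.\tag{2.7}$$

It is independent of $\varepsilon$, because a change of $\varepsilon$ alters $\ell$ by at most a constant factor.

Both proofs group the iterations into *levels*, for which we use the notation

$$I_j=\{k\ge1:\ 2^j\le T_k<2^{j+1}\},\qquad L_j=\ell(2^j),\qquad j=0,1,2,\ldots.\tag{2.8}$$

Each $I_j$ is a set of consecutive integers, possibly empty. We note that $1\le L_j\le(j+1)L_0$, and that in Case 1

$$2^jL_j\ \le\ M_k\,\ell(M_k)\ \le\ 4\cdot2^jL_j,\qquad k\in I_j.\tag{2.9}$$

## 3. The proof of termination

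Throughout this section we assume that $\|g_k\|>\varepsilon$ for $k=1,\ldots,K$, and we consider only these iterations. Our aim is a bound on $\sum_{k\le K}1/W_k$ that is independent of $K$.

The first lemma is the key to the analysis. It shows how much shorter than $\hat s_k$ an admissible step can be. When $\theta=1$, the loss is of second order in $\|B_k\|$.

**Lemma 1** Every step that satisfies (2.1) has the property

$$\left(\frac{\theta}{\|s_k\|}\right)^p\le\frac1{\|\hat s_k\|^p}+\left(\frac{2\|B_k\|}{\|g_k\|}\right)^p.\tag{3.1}$$

**Proof** We use the notation (2.4), with $h=\|H\|$, $c=\|\hat s_k\|$ and $t=\|s_k\|$. The number $t$ is positive because $P_k(s_k)>0$.

Suppose that $\theta<1$. We have $ac\le\min[1,hc]$, and $1-\frac12z\ge1/(1+z)$ for $0\le z\le1$. Thus $\pi(\hat s_k)\ge c/(1+hc)$. We also have $\pi(s_k)\le t(1+\frac12ht)$. Therefore (2.1) implies

$$\theta\Big(\frac1t-\frac h2\Big)\le\frac{\theta}{t(1+\frac12ht)}\le\frac1c+h,$$

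which gives (3.1) with $p=1$.

Suppose that $\theta=1$. The assertion is immediate if $t\ge c$ or $ht\ge\frac12$, so we assume $t<c$ and $ht<\frac12$. Put $v=s_k/t$ and $d=\|v-u\|$. Then $u^Tv=1-\frac12d^2$ and $v^THv-u^THu=(v-u)^TH(v+u)$. Hence

$$\pi(tv)-\pi(tu)\le-\tfrac12td^2+t^2hd\le\tfrac12t^3h^2.\tag{3.2}$$

On the other hand, the inequalities $ac\le1$ and $at<\frac12$ give

$$\pi(cu)-\pi(tu)=\tfrac12(c-t)\,[(1-ac)+(1-at)]\ge\tfrac14(c-t).\tag{3.3}$$

Since $\pi(tv)\ge\pi(cu)$, it follows that $c-t\le2t^3h^2$. The mean value theorem now provides $t^{-2}-c^{-2}\le2(c-t)/t^3\le4h^2$, as required. ⋈

Let $\kappa=\frac14\theta(1-\rho_*)$. Choose $r>0$ such that $\|\nabla F(x)-\nabla F(y)\|\le\kappa\varepsilon$ whenever $x,y\in\mathcal L$ and $\|x-y\|\le r$. Define

$$\delta=\min[\,r,\ \kappa\varepsilon,\ \Delta_1],\qquad\omega=\tfrac13\alpha\theta\delta,\qquad\Gamma=\frac{2E}{\rho_*\theta\varepsilon\omega}.\tag{3.4}$$

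The next lemma is of a standard type. The way of keeping the argument inside $\mathcal L$ is taken from Lemma 1 of Powell (2010).

**Lemma 2** If $\Delta_k\le\delta/M_k$, then iteration $k$ is successful.

**Proof** Write $P=P_k(s_k)$. Expression (2.5) gives $\|\hat s_k\|=\Delta_k$ and $P\ge\frac12\theta\varepsilon\Delta_k$. Further,

$$s_k^Tg_k=-P-\tfrac12s_k^TB_ks_k\le-P+\tfrac12\kappa\varepsilon\Delta_k.$$

Let $\psi(t)=F(x_k+ts_k)$. If $t\in[0,1]$ and $\psi(t)\le\psi(0)$, then $x_k$ and $x_k+ts_k$ are points of $\mathcal L$ whose distance apart is at most $r$. Therefore

$$\psi'(t)\le s_k^Tg_k+\kappa\varepsilon\Delta_k\le-P+2\kappa\varepsilon\Delta_k\le-\rho_*P.\tag{3.5}$$

Let $[0,\hat t\,]$ be the longest initial part of $[0,1]$ on which $\psi\le\psi(0)$. Then $\psi'(\hat t)<0$, which forces $\hat t=1$. Thus (3.5) holds throughout $[0,1]$, and the mean value theorem gives $\psi(0)-\psi(1)\ge\rho_*P$. ⋈

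**Lemma 3** If iteration $k$ is a failure, then $\Delta_{k+1}\ge\omega/M_k$. On every iteration,

$$\Delta_k\ge\omega/R_{k-1}\qquad\text{and}\qquad\|\hat s_k\|\ge\omega/R_k.\tag{3.6}$$

Moreover, if $\mathcal S$ is the set of successful iterations, then

$$\sum_{k\in\mathcal S}\|\hat s_k\|/\omega\ \le\ \Gamma.\tag{3.7}$$

**Proof** On a failure, Lemma 2 and (2.5) give $\|\hat s_k\|\ge\delta/M_k$. For either value of $p$, Lemma 1 then implies

$$\theta/\|s_k\|\le1/\|\hat s_k\|+2M_k/\varepsilon\le3M_k/\delta.$$

The first assertion follows from the first line of (2.3).

We prove (3.6) by induction, starting from $\Delta_1\ge\omega$. Assume $\Delta_k\ge\omega/R_{k-1}$. Then

$$1/\|\hat s_k\|\le\max[1/\Delta_k,\ M_k/\varepsilon]\le R_k/\omega,\tag{3.8}$$

which is the second part of (3.6). If iteration $k$ is a failure, we have $\Delta_{k+1}\ge\omega/M_k\ge\omega/R_k$. If it is successful, then Lemma 1, the first inequality of (3.8), and the bounds $1+2^p\le3^p$ and $3\omega\le\varepsilon$ give

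$$\left(\frac{\theta}{\sigma_k\|s_k\|}\right)^p\le\frac{\Delta_k^{-p}+(1+2^p)(M_k/\varepsilon)^p}{\sigma_k^p}\le\frac{(R_{k-1}/\sigma_k)^p+M_k^p}{\omega^p}=\left(\frac{R_k}{\omega}\right)^p.\tag{3.9}$$

By (3.8), (3.9) and the second line of (2.3), we again have $\Delta_{k+1}\ge\omega/R_k$.

Finally, (2.1), (2.2) and (2.5) show that a successful iteration reduces $F$ by at least $\frac12\rho_*\theta\varepsilon\|\hat s_k\|$. No iteration increases $F$, so (3.7) holds. ⋈

The theorem employs the further constants

$$\bar\Delta=\max[\Delta_*,\Delta_1],\qquad\nu=\frac{\log\gamma}{\log(1/\beta)},\qquad\Omega=1+\frac{1+\log(1+2\bar\Delta\varepsilon/\omega)}{\log(1/\beta)}.\tag{3.10}$$

**Theorem 1** Let $F$ be bounded below, let $\nabla F$ be uniformly continuous on $\mathcal L$, and let Case 1 or Case 2 hold. If a calculation has $\|g_k\|>\varepsilon$ for $k=1,\ldots,K$, then

$$\sum_{k=1}^K\frac1{W_k}\ \le\ (1+\nu+2\Omega)\,\Gamma+5\,\Omega\sum_{j=0}^\infty2^{-j}L_j^3\ <\ \infty.\tag{3.11}$$

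Therefore condition (2.7) guarantees termination. In the Lipschitz case with $\varepsilon\le1$, the sum on the left is at most $C_0\varepsilon^{-2}$, where $C_0$ depends only on $E$, $\Lambda$, $\Delta_1$ and the fixed parameters.

**Proof** Call $1/W_k$ the *weight* of iteration $k$. By (3.6) and (3.7), the total weight of the successful iterations is at most $\Gamma$. Call a failure *large* if $\Delta_k>\bar\Delta/\beta$, and *small* otherwise.

The large failures are counted by a classical device, in the spirit of Powell (1984). The quantity $\phi_k=\log\max[1,\Delta_k/\bar\Delta]$ is nonnegative, and $\phi_1=0$. It increases by at most $\log\gamma$ on a success, it does not increase on a failure, and it decreases by at least $\log(1/\beta)$ on a large failure. Hence, in every initial segment of the calculation, the number of large failures is at most $\nu$ times the number of successes. The weights are nonincreasing, so summation by parts shows that the total weight of the large failures is at most $\nu\Gamma$.

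We divide the small failures into *blocks*. A block of level $j$ is a maximal set of consecutive small failures within $I_j\cap[1,K]$. Let such a block have $N$ elements, the last one being $m$. Lemma 3 and (2.3) imply

$$\omega\,2^{-j-1}\le\omega/M_m\le\Delta_{m+1}\le\beta^{N-1}\bar\Delta.$$

Thus $(N-1)\log(1/\beta)\le\log(2^j/\varepsilon)+\log(2\bar\Delta\varepsilon/\omega)$, which gives

$$N\le\Omega L_j.\tag{3.12}$$

We say that the block is *final* if $m$ is the greatest element of $I_j\cap[1,K]$. Each level has at most one final block. If the block is not final, then $m+1$ lies in $I_j\cap[1,K]$ and is not a small failure. It is not a large failure either, because $\Delta_{m+1}<\Delta_m$. Therefore $m+1\in\mathcal S$, and Lemma 3 with (2.5) provides

$$\|\hat s_{m+1}\|/\omega\ \ge\ 1/\max[M_m,M_{m+1}].\tag{3.13}$$

The pairs $\{m,m+1\}$ of different blocks that are not final are disjoint, since each pair is a failure followed by a success.

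In Case 1, expressions (2.9) and (3.12) show that the weight of a block of level $j$ is at most $\Omega2^{-j}$. If the block is not final, this is at most $2\Omega\|\hat s_{m+1}\|/\omega$, by (3.13). Hence, by (3.7), the total weight of the small failures is at most $2\Omega\Gamma+\Omega\sum_j2^{-j}$.

In Case 2, the weight of a block of level $j$ is at most $\Omega L_j2^{-j}$. Call $k\in I_j$ *heavy* if $M_k>2^j/L_j$. The definition of $R_k$ gives $\sum_{k\in I_j}M_k^p<2^{(j+1)p}$, so the level has fewer than $(2L_j)^p\le4L_j^2$ heavy elements. Consequently there are at most $5L_j^2$ blocks of level $j$ that are final, or for which $m$ or $m+1$ is heavy. Their total weight is at most $5\Omega L_j^32^{-j}$. Every other block has weight at most $\Omega\|\hat s_{m+1}\|/\omega$, by (3.13). Thus the total weight of the small failures is at most $\Omega\Gamma+5\Omega\sum_j2^{-j}L_j^3$.

Adding the three kinds of iterations gives (3.11) in both cases. The last series is at most a constant multiple of $L_0^3$, because $L_j\le(j+1)L_0$. The bound is independent of $K$, so (2.7) excludes a calculation that does not terminate.

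In the Lipschitz case we take $r=\kappa\varepsilon/\Lambda$. Then $\omega/\varepsilon$ is bounded away from zero for $\varepsilon\le1$. Hence $\Omega$ is bounded, while $\Gamma$ and $L_0^3$ are $O(\varepsilon^{-2})$. ⋈

Powell's theorem is the special case $\theta=1$, $\sigma_k=\infty$, $M_k=\max[1,\lambda+\mu k]$, because then $R_k=M_k$ and $W_k=O(k\log k)$.

## 4. The proof of necessity

We now assume $n\ge2$, and we construct calculations that move as slowly as Theorem 1 allows. No special objective function is needed, because the construction works wherever the gradient is nearly constant.

Let $G>0$, $X>0$ and $D\in(0,\Delta_*]$ be given. Let $\mathcal B$ be the closed ball with centre $x_1$ and radius $X+\max[D,\Delta_1]$. We suppose that

$$\varepsilon<\|\nabla F(x)\|\le G\quad\text{and}\quad\|\nabla F(y)-\nabla F(x)\|\le\kappa\|\nabla F(x)\|,\qquad x,y\in\mathcal B.\tag{4.1}$$

All our radii will be at most $\max[D,\Delta_1]$. Therefore, while $\|x_k-x_1\|\le X$, the mean value theorem gives

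$$\left|\frac{F(x_k)-F(x_k+s_k)}{\|g_k\|}-u^Ts_k\right|\le\kappa\|s_k\|.\tag{4.2}$$

We write $\Delta=\Delta_k$ and $h=M_k/G$. We specify $B_k=\|g_k\|H$ by choosing a matrix $H$ with $\|H\|\le h$, which ensures $\|B_k\|\le M_k$. We set $x_{k+1}=x_k+s_k$ on a success and $x_{k+1}=x_k$ on a failure. Two kinds of iteration are used.

A *shrinking iteration* is successful, and it takes the least $\Delta_{k+1}$ that (2.3) allows. Let $\tau=\frac14(1-\theta)$ if $\theta<1$, and let $\tau=\frac14\kappa$ if $\theta=1$. We claim that $H$ and $s_k$ can be chosen so that

$$\|s_k\|\le\min[\Delta,2/h],\qquad\Delta_{k+1}\le\Delta,\qquad\Delta_{k+1}^{-p}\ge(\sigma_k\Delta)^{-p}+\tfrac12(\tau h)^p.\tag{4.3}$$

There are three situations.

(i) If $h\Delta>2$, take $H=hI$ and $s_k=\hat s_k=u/h$. Expression (4.2) gives $\rho_k\ge1-\kappa\ge\rho_*$. Hence $\Delta_{k+1}=1/h$, and (4.3) follows from $\Delta^{-p}\le\frac12h^p$.

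(ii) If $h\Delta\le2$ and $\theta<1$, take $H=\frac12hI$, so that $\hat s_k=\Delta u$. Since $\pi(\theta\Delta u)\ge\theta\pi(\Delta u)$, there is a number $t\in(0,\theta\Delta]$ with $\pi(tu)=\theta\pi(\hat s_k)$. Let $s_k=tu$. Then $\rho_k\ge1-\kappa$, and

$$\frac{\theta\Delta}{t}=\frac{1-\frac14ht}{1-\frac14h\Delta}\ge1+\tfrac14(1-\theta)h\Delta.$$

(iii) If $h\Delta\le2$ and $\theta=1$, let $v$ be a unit vector orthogonal to $u$. Put $b=\frac12\kappa h$ and $z=(b\Delta)^2\le\kappa^2$, and take

$$H=-b\,(uv^T+vu^T),\qquad s_k=\frac{\Delta}{1+\frac12z}\,u+\tfrac12b\Delta^2\,v.\tag{4.4}$$

Then $\hat s_k=\Delta u$ and $\pi(s_k)=\Delta=\pi(\hat s_k)$. Because $z\le1$, we find

$$\frac{\|s_k\|^2}{\Delta^2}=(1+\tfrac12z)^{-2}+\tfrac14z\le1-\tfrac14z\le\frac1{1+\frac14z}.$$

Further, (4.2) gives $\rho_k\ge(1+\frac12z)^{-1}-\kappa\ge1-2\kappa\ge\rho_*$.

In both (ii) and (iii) we have shown that $(\theta/\|s_k\|)^p\ge\Delta^{-p}+(\tau h)^p$, with $\|s_k\|\le\|\hat s_k\|=\Delta$. Hence $\Delta_{k+1}\le\Delta$ and

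$$\Delta_{k+1}^{-p}\ge\max\big[\,\Delta^{-p},\ \sigma_k^{-p}\{\Delta^{-p}+(\tau h)^p\}\,\big].$$

If $\sigma_k^{-p}\ge\frac12$, the second term gives the last part of (4.3). Otherwise the first term gives it, because $1/\Delta\ge\frac12h\ge\tau h$. The claim is proved.

A *cycling iteration* has $s_k=\hat s_k=\Delta u$. If $h\Delta\ge4/\rho_*$, it takes $H=-hI$. Then $\rho_k\le(1+\kappa)/(1+\frac12h\Delta)<\rho_*$, and we set $\Delta_{k+1}=\beta\Delta$. If $h\Delta<4/\rho_*$, it takes $H=0$. Then $\rho_k\ge1-\kappa$, we set $\Delta_{k+1}=\max[D,\Delta]$, and we call the iteration a *reset*. Both choices satisfy (2.3), and a reset has $\|s_k\|<4G/(\rho_*M_k)$.

It remains to decide which kind is used when. Let $J\ge0$ be an integer such that some $T_k$ is at least $2^J$, and let $k(J)$ be the least such $k$. In Case 2 every iteration is a shrinking one. In Case 1 the cycling iterations are the elements of the sets

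$$\mathcal C_j=\{k\in I_j:\ R_k\le2^jL_j\},\qquad j\ge J,\tag{4.5}$$

and all the others are shrinking ones. Each $\mathcal C_j$ consists of consecutive integers, because $R_k$ is nondecreasing.

**Lemma 4** If this calculation has $\|x_k-x_1\|\le X$ for $k=1,\ldots,K$, then

$$\sum_{k=1}^K\|x_{k+1}-x_k\|\le(k(J)-1)\,\Delta_1+C_1G\left\{\sum_{k=k(J)}^K\frac1{W_k}+\sum_{j=J}^\infty2^{-j}L_j^2\right\},\tag{4.6}$$

where $C_1$ depends only on $\theta$, $\rho_*$, $\beta$ and $G/(D\varepsilon)$.

**Proof** The iterations before $k(J)$ are shrinking ones, so their steplengths are at most $\Delta_1$.

Consider a maximal sequence of consecutive shrinking iterations, whose first element is $i$. Along this sequence we split $R_k^p$ into $U_k+V_k$, where

$$U_{i-1}=0,\qquad V_{i-1}=R_{i-1}^p,\qquad U_k=M_k^p+\sigma_k^{-p}U_{k-1},\qquad V_k=\sigma_k^{-p}V_{k-1}.$$

Let $c=\frac12(\tau/G)^p$. Induction on (4.3) gives $\Delta_k^{-p}\ge cU_{k-1}$, and then the first part of (4.3) gives

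$$\|s_k\|^{-p}\ge\max[cU_{k-1},\ cM_k^p]\ge\tfrac12cU_k.$$

Hence $U_k\ge V_k$ implies $\|s_k\|\le8G/(\tau R_k)$. A shrinking iteration with $k\ge k(J)$ satisfies $W_k\le5R_k$. This is trivial in Case 2, and it follows from (2.9) and (4.5) in Case 1. Thus

$$\|s_k\|\le\frac{40\,G}{\tau W_k}\qquad\text{if }k\ge k(J)\text{ and }U_k\ge V_k.\tag{4.7}$$

If $i=1$, then $U_1\ge1\ge V_1$, so $U_k\ge V_k$ holds along the whole sequence. If $i>1$, then Case 1 holds, and $i-1$ is the last element of some $\mathcal C_j$. Different sequences have different values of $j$. For $k\ge i$ we have $V_k\le R_{i-1}^p\le(2^jL_j)^p\le(M_kL_j)^p$, so induction yields

$$U_k\ge(k-i+1)\,L_j^{-p}\,V_k.$$

Therefore $U_k<V_k$ occurs for fewer than $L_j^2$ elements of the sequence. By (4.3), each of them has $\|s_k\|\le2G\,2^{-j}$. These exceptions to (4.7) contribute at most $2G\sum_{j\ge J}2^{-j}L_j^2$ in total.

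Among the cycling iterations, only resets change $x_k$. Let $k<k'$ be successive resets in $\mathcal C_j$. The iterations between them are failures, so

$$\beta^{k'-k}D\le\Delta_{k'}<4G/(\rho_*2^j).$$

Put $\chi=4G/(\rho_*D\varepsilon)$ and $\Omega'=\log\{(e+\chi)/\beta\}$. Then $2^j/\varepsilon\le\chi\beta^{-(k'-k)}$, which implies $L_j\le\Omega'(k'-k)$. If $\mathcal C_j\cap[1,K]$ has $N_j$ elements, it therefore contains at most $1+\Omega'N_j/L_j$ resets. Expressions (2.9) and (4.5) give $W_k\le5\cdot2^jL_j$ on $\mathcal C_j$. Hence the total length of these resets is at most

$$\frac{4G}{\rho_*2^j}\Big(1+\frac{\Omega'N_j}{L_j}\Big)\le\frac{4G}{\rho_*}\Big(2^{-j}+5\Omega'\sum_{k\in\mathcal C_j,\ k\le K}\frac1{W_k}\Big).$$

Adding all the contributions proves (4.6) with $C_1=40/\tau+20\Omega'/\rho_*$. ⋈

**Theorem 2** Let $n\ge2$, and let Case 1 or Case 2 hold.

(a) Suppose that $\sum1/W_k$ is finite. Let $F$ be any continuously differentiable function, and let $\|\nabla F(x_1)\|>\varepsilon$. Then, for every sufficiently small $\Delta_1$, there is a calculation that never achieves (1.1). Consequently, condition (2.7) is necessary and sufficient for termination to be guaranteed.

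(b) Let positive values of $E$, $\Lambda$ and $\Delta_1$ be given. There are positive constants $c_0$ and $\varepsilon_0$, depending only on these values and the fixed parameters, with the following property. For each $\varepsilon\le\varepsilon_0$, there are a convex quadratic $F$ with Lipschitz constant at most $\Lambda$ for its gradient, a point $x_1$ with $F(x_1)-\inf F=E$, and a calculation, such that $\|g_1\|,\ldots,\|g_{K+1}\|$ all exceed $\varepsilon$ whenever $\sum_{k=1}^K1/W_k\le c_0\varepsilon^{-2}$.

**Proof** (a) Take $G=2\|g_1\|$. By continuity, we can choose $D\in(0,\Delta_*]$ so small that (4.1) holds on the ball with centre $x_1$ and radius $2D$. Put $X=D$.

The sequence $T_k$ is unbounded. In Case 2 this follows from $R_k^p\ge k$. In Case 1, bounded $M_k$ would give $W_k=O(k)$, contrary to the hypothesis. Thus $k(J)$ exists for every $J$, and it tends to infinity with $J$.

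Both series in (4.6) converge, so we can fix $J$ such that the second term on its right hand side is at most $\frac12X$ for every $K$. Let $\Delta_1\le X/(2k(J))$. Then Lemma 4 and induction on $K$ show that $\|x_k-x_1\|\le X$ for all $k$. Hence $\|g_k\|>\varepsilon$ for all $k$. The last assertion follows from Theorem 1 and the choice $F(x)=\frac12\|x\|^2$.

(b) Take $F(x)=\varepsilon^2\|x\|^2/E$ and $\|x_1\|=E/\varepsilon$. Then $F(x_1)=E$ and $\|g_1\|=2\varepsilon$. Conditions (4.1) hold with $G=3\varepsilon$ on the ball with centre $x_1$ and radius $\kappa E/(3\varepsilon)$. Put

$$D=\Delta_*,\qquad J=0,\qquad X=\frac{\kappa E}{6\varepsilon},\qquad c_0=\frac{\kappa E}{36\,C_1}.$$

Here $k(0)=1$, and $C_1$ is independent of $\varepsilon$ because $G/(D\varepsilon)=3/\Delta_*$. For all sufficiently small $\varepsilon$ we have

$$2\varepsilon^2/E\le\Lambda,\qquad\max[D,\Delta_1]\le X,\qquad\sum_{j\ge0}2^{-j}L_j^2\le c_0\varepsilon^{-2}.$$

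If $\sum_{k\le K}1/W_k\le c_0\varepsilon^{-2}$, the right hand side of (4.6) is then at most $6C_1c_0/\varepsilon=X$. By induction on $K$, the points $x_1,\ldots,x_{K+1}$ lie in $\mathcal B$, where the gradient norm exceeds $\varepsilon$. ⋈

The answer to Powell's question now follows.

**Corollary** Let $n\ge2$.

(a) Under Yuan's rule, $\theta=\sigma_k=1$, termination is guaranteed if and only if

$$\sum_{k=1}^\infty(M_1^2+\cdots+M_k^2)^{-1/2}=\infty.\tag{4.8}$$

For $M_k=\mu k^q$, with $\mu\ge1$ and $q\ge0$, this condition is $q\le\frac12$.

(b) Let $M_k=\max[1,\lambda+\mu k]$ with $\mu>0$, and let $\sigma_k=1+(\log(k+1))^{-q}$ with $q>0$. If $\theta=1$, termination is guaranteed if and only if $q\le2$. If $\theta<1$, it is guaranteed if and only if $q\le1$.

**Proof** Part (a) is Case 2 of Theorem 2(a) with $p=2$. For part (b) we use Case 1, and we put $\eta_k=\sigma_k-1$. Expanding (2.6), with $M_0=1$, gives

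$$R_k^p=\sum_{i=0}^kM_i^p\prod_{m=i+1}^k\sigma_m^{-p}\ \le\ M_k^p\sum_{i=0}^\infty\sigma_k^{-i}=M_k^p\,(1+1/\eta_k).$$

For large $k$, the last $\lfloor1/\eta_k\rfloor$ terms of the first sum have $i\ge k/2$, and $\eta_m\le2\eta_k$ for $m\ge k/2$. Each of these terms is therefore at least $e^{-2p}M_i^p$, which is at least a fixed positive multiple of $M_k^p$. Thus $R_k$ has exact order $k(\log k)^{q/p}$, and $W_k$ has exact order $k(\log k)^{\max[1,\,q/p]}$ for fixed $\varepsilon$. Hence (2.7) holds if and only if $q\le p$. ⋈

## 5. Discussion

The counter-example to Powell's conclusion under Yuan's rule can be taken to be $F(x)=\frac12\|x\|^2$ in two variables, with $\|B_k\|\le k$. Every iteration is successful and every trial step is accepted, so a sufficient decrease test is no remedy. The cause is visible in (4.4). An off-diagonal element of $B_k$ lets a slightly shorter step match the predicted reduction of the Cauchy step. This adds a multiple of $k^2$ to $\Delta_k^{-2}$, so the radii are of order $k^{-3/2}$ and their sum is finite.

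The two theorems also determine the cost of termination. Let $n\ge2$, let (2.7) hold, and fix $E$, $\Lambda$ and $\Delta_1$. Let $K(\varepsilon)$ be the greatest number of iterations that can be performed in the Lipschitz case, over all objective functions and calculations. Theorems 1 and 2(b) give

$$c_0\,\varepsilon^{-2}\ \le\ \sum_{k=1}^{K(\varepsilon)}\frac1{W_k}\ \le\ C_0\,\varepsilon^{-2}\tag{5.1}$$

for all sufficiently small $\varepsilon$. The table lists some consequences, where $\asymp$ denotes equality up to constant factors as $\varepsilon\to0$. The first three rows use Case 2. The last two use Case 1, in which a constant $\sigma_k>1$ gives $R_k\asymp M_k$.

| $\theta$ | $\sigma_k$ | $M_k$ | order of $W_k$ | worst case |
|---|---|---|---|---|
| $1$ | $1$ | $k^q$, $0\le q<\frac12$ | $k^{q+1/2}$ | $K\asymp\varepsilon^{-4/(1-2q)}$ |
| $1$ | $1$ | $k^{1/2}$ | $k$ | $\log K\asymp\varepsilon^{-2}$ |
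| $<1$ | $1$ | constant | $k$ | $\log K\asymp\varepsilon^{-2}$ |
| any | constant in $(1,\infty]$ | constant | $\log(1/\varepsilon)$ | $K\asymp\varepsilon^{-2}\log(1/\varepsilon)$ |
| any | constant in $(1,\infty]$ | $k$ | $k\,\ell(k)$ | $\log\log K\asymp\varepsilon^{-2}$ |

Thus any fixed margin $\sigma_k=\sigma>1$ is as good in the worst case as Powell's condition, apart from constants, whereas $\sigma_k=1$ is much worse even for bounded matrices. The last row agrees with the doubly exponential estimate that Powell (2010) makes informally at the end of his paper. The term $M_k\ell(M_k)$ in Case 1, which does not occur in the condition $\sum1/M_k=\infty$ of the earlier literature, is the price of allowing the radius to jump to $\Delta_*$ after a success.

Although linear growth is lost under Yuan's rule, Powell's main application of it is retained. Let $t_k=\nabla F(x_k+s_k)-\nabla F(x_k)$, and assume, as he does for this application, that $\|t_k\|\le\Lambda\|s_k\|$ on every iteration. The symmetric Broyden formula is

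$$B_{k+1}=\Pi_kB_k\Pi_k+Z_k,\qquad\Pi_k=I-\frac{s_ks_k^T}{\|s_k\|^2},\qquad Z_k=\frac{t_ks_k^T+s_kt_k^T}{\|s_k\|^2}-\frac{t_k^Ts_k}{\|s_k\|^4}\,s_ks_k^T.\tag{5.2}$$

We apply the usual projection argument in the Frobenius norm, which goes back to Broyden, Dennis and Moré (1973). Since $\Pi_kZ_k\Pi_k=0$, the two terms of $B_{k+1}$ are orthogonal in the Frobenius inner product. Moreover, $\|Z_k\|_F^2\le2\|t_k\|^2/\|s_k\|^2$. Hence

$$\|B_k\|^2\le\|B_k\|_F^2\le\|B_1\|_F^2+2\Lambda^2(k-1).\tag{5.3}$$

Therefore (4.8) holds, and the symmetric Broyden method with $\theta=1$ terminates under Yuan's rule. In the Lipschitz case, Theorem 1 bounds its number of iterations by $\exp(O(\varepsilon^{-2}))$. We do not claim that this particular updating formula attains the bound.

Case 2 needs no monotonicity, so Theorem 1 may be applied after the event with $M_k=\max[1,\|B_k\|]$. For example, Yuan's rule terminates if the average of $\|B_1\|^2,\ldots,\|B_k\|^2$ is $O(k)$, although individual matrices may then have norms of order $k$.

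Finally, we note the scope of the results. The shrinking iterations of Section 4 depend on steps that are shorter than the Cauchy step. Powell observes that exact solutions of the subproblem and truncated conjugate gradient steps are never shorter, so for those steps the theory with $\sigma_k=\infty$ applies. As in his theorem, the conclusion for a calculation that is continued indefinitely is $\liminf\|g_k\|=0$, and his own example shows that $\|g_k\|$ need not tend to zero. We have not found the exact criterion when the bounds $M_k$ are not monotonic and the factors $\sigma_k$ exceed one, nor have we treated trust regions that are not Euclidean.

## References

C.G. Broyden, J.E. Dennis and J.J. Moré (1973), "On the local and superlinear convergence of quasi-Newton methods", *J. Inst. Maths Applics*, Vol. 12, pp. 223–245.

Y. Diouane, M.L. Habiboullah and D. Orban (2024), "Complexity of trust-region methods in the presence of unbounded Hessian approximations", Les Cahiers du GERAD, G-2024-43.

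G.N. Grapiglia, J. Yuan and Y. Yuan (2015), "On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization", *Math. Programming*, Vol. 152, pp. 491–520.

G. Leconte and D. Orban (2023), "Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151 (revised 2025).

M.J.D. Powell (1984), "On the global convergence of trust region algorithms for unconstrained minimization", *Math. Programming*, Vol. 29, pp. 297–303.

M.J.D. Powell (2010), "On the convergence of a wide range of trust region methods for unconstrained optimization", *IMA J. Numer. Anal.*, Vol. 30, pp. 289–301. Our references to its lemmas and equations follow Report DAMTP 2008/NA06, University of Cambridge.

J. Rieussec and F. Bastin (2026), "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202.

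Ph.L. Toint (1988), "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space", *IMA J. Numer. Anal.*, Vol. 8, pp. 231–252.

Y. Yuan (1985), "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Math. Programming*, Vol. 31, pp. 220–228.
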